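\documentclass[a4paper,11pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\tr}{\mathrm{trace}}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\tX}{\widetilde{X}}

\title{Sharp minimax prediction of long memory processes\\ from a single realisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a stationary Gaussian process with long memory can be predicted when its law has to be learnt from the series that is being forecast. We assume only variance bounds and a decay condition of order $s$ on the autoregressive coefficients, so that the spectral density may have poles in unknown number and position. First we show that the minimax excess mean-squared error is $\OO(n^{-2s/(2s+1)})$ if $s>1/2$, and that it does not tend to zero if $s\le1/2$. Then we compute its exact asymptotic constant, globally and near every process, and we construct one predictor which attains this constant for all values of the parameters. Finally we prove that, for memory parameter $d$ and autoregressive coefficients of order $j^{-1-d}$, the optimal rate is $n^{-(1+2d)/(2+2d)}$, whether or not $d$ is known.
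\end{abstract}

\section{Introduction}

Let $(X_t)_{t\in\mathbb Z}$ be a centred stationary Gaussian process. If its law and its whole past were available, the best forecast of $X_{n+1}$ would be the Wiener-Kolmogorov predictor. In same-realisation prediction we have only $(X_1,\ldots,X_n)$, which must serve both to learn the law and to compute the forecast. We ask how close to the Wiener-Kolmogorov predictor it is then possible to come.

Most of the literature concerns the least-squares autoregression of order $k$. Under short memory, \cite{IW03} showed that its excess error is equivalent to a quantity $L_n(k)$, the sum of the error of the best $k$-lag approximation and of a complexity term of order $k/n$. \cite{IW05} deduced the efficiency of AIC, and \cite{GZ} gave non-asymptotic bounds for stable autoregressions. \cite{Godet} extended the equivalence with $L_n(k)$ to processes with memory parameter $d\in(0,1/2)$. She assumes, among other things, that the autoregressive coefficients are $\OO(j^{-1-d+\delta})$ for every $\delta>0$, and that $k^4=\oo(n^{1-2d-\delta})$ for some $\delta>0$. For fractional noise the resulting error is larger than $n^{-(1-2d)/4}$, and no choice of $k$ makes $L_n(k)$ of smaller order than $n^{-1/2}$. This leaves open whether the loss comes from long memory or from the method.

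Faster rates are known under structural assumptions. \cite{CHI} obtain the order $1/n$ in a correctly specified FARIMA model, \cite{RJR} obtain polylogarithmic regret for a class of state-space models, and \cite{Song} approximates a given fractional predictor with few states. Exact minimax constants go back to \cite{Pinsker} for signals in white noise, and to \cite{EP} and \cite{Golubev} for spectral estimation under short memory. Under long memory, rates of estimation are available for spectral densities with one pole at the origin and a smooth remaining factor \citep{RCL}. To our knowledge, the constants obtained below for same-realisation prediction are new even under short memory.

In Section \ref{bounds} we prove an oracle inequality which needs no mixing condition and no moment bound for an inverse covariance matrix. It shows that long memory does not slow down the minimax rate, above a sharp threshold. Section \ref{minimax} contains the main result: the exact constant, through which alone the poles of the spectral density act, and an adaptive predictor which attains it. In Section \ref{frac} we return to the setting of \cite{Godet} and find the optimal rate there.

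\paragraph{Definition of the Risk}
All processes are purely non-deterministic, with innovations $\e_t$ of variance $\sigma_\e^2$, and
\[
\e_t=\sum_{j\ge0}a_jX_{t-j},\qquad X_t=\sum_{j\ge0}b_j\e_{t-j},\qquad a_0=b_0=1,\qquad\sum_j|a_j|<\infty .
\]
We call $A(z)=\sum a_jz^j$ the \emph{filter} of the process. The filters are exactly the real, absolutely summable power series with $A(0)=1$ and $1/A$ in the Hardy space $H^2$.

We identify a sequence $(u_j)$ with the function $u=\sum u_je^{ij\lambda}$ and write $u(B)X_t=\sum u_jX_{t-j}$. An integral $\int$ without bounds is the mean over $\lambda\in[-\pi,\pi]$, and $\iint$ includes a further integration over $x\in(0,\infty)$. Besides $\|u\|_2$ and $\|u\|_\infty$ we use $\|u\|_W=\sum|u_j|$ and $\|u\|_{(s)}^2=\sum|j|^{2s}|u_j|^2$. The spectral density is $f=\sigma_\e^2|A|^{-2}$, and $\Sigma(k)$ is the covariance matrix of $k$ consecutive observations.

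The Wiener-Kolmogorov predictor is $\tX_{n+1}=-\sum_{j\ge1}a_jX_{n+1-j}$. A \emph{predictor} $\hX_{n+1}$ is any measurable function of $(X_1,\ldots,X_n)$. Its risk, and the minimax risk over a class $\cC$ of processes, are
\[
R_n(\hX)=\frac{\E(\hX_{n+1}-\tX_{n+1})^2}{\sigma_\e^2}=\frac{\E(X_{n+1}-\hX_{n+1})^2}{\sigma_\e^2}-1,
\qquad R_n^*(\cC)=\inf_{\hX}\sup_{\cC}R_n(\hX).
\]

\paragraph{Assumptions on the Process}
Let $s>0$, $Q>0$ and $M>1$.
\begin{itemize}
\item[H.1] $M^{-1}\le\sigma_\e^2\le M$, and $\mathrm{Var}(X_t)/\sigma_\e^2=\int|A|^{-2}\le M$;
\item[H.2] $\sum_{j\ge k}a_j^2\le Qk^{-2s}$ for every $k\ge1$;
\item[H.3] $\sum_{j\ge1}j^{2s}a_j^2\le Q$.
\end{itemize}
We denote by $\cT$ the class defined by H.1 and H.2, and by $\cS\subset\cT$ the class defined by H.1 and H.3. The bound $|a_j|\le Cj^{-1-d}$ gives H.2 with $s=d+1/2$. For this $s$, any causal invertible ARMA process, and any FARIMA or Gegenbauer process with memory parameters in $[d,1/2)$, belongs to $\cT$ when $Q$ and $M$ are large enough. Nothing else is assumed about the zeros of $A$ on the unit circle, which are the poles of $f$.

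The letter $C$ stands for constants which depend neither on $n$ nor on the process in the class. If $s>1/2$, the Cauchy-Schwarz inequality on dyadic blocks gives
\begin{equation}\label{l1}
\sum_{j\ge k}|a_j|\le Ck^{1/2-s}\qquad\text{on }\cT .
\end{equation}
Hence every sequence of filters of $\cT$ has a subsequence converging for $\|\cdot\|_W$ to some $A_0$. By Hurwitz's theorem the inverses converge to $1/A_0$ locally uniformly in the disc, so $A_0$ is again a filter of $\cT$. The same is true of $\cS$. The zeros of a filter on the circle form a closed symmetric set of measure zero.

\section{Risk bounds}\label{bounds}

Let $\cF_t=\sigma(X_r,\ r\le t)$, let $N\le n$ and $I=\{n-N+1,\ldots,n\}$. A \emph{rule} is a family $p=(p_t)_{t\in I}$, where $p_t$ is a function of $(X_1,\ldots,X_t)$. A bar denotes projection onto $[-\log n,\log n]$. The first lemma combines exponential weights \citep{CBL} with averaging over the length of the observed past, as in \cite{HJW}.

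\begin{lm}\label{agg}
For each finite set $\mathcal P$ of rules there is a predictor such that, under H.1 and for every $\cF_{n-N}$-measurable random element $p$ of $\mathcal P$,
\[
\E(\hX_{n+1}-\tX_{n+1})^2\le\frac1N\sum_{t\in I}\E(\bar p_t-\tX_{t+1})^2+\frac{8\log^2n\,\log|\mathcal P|}{N}+\frac C{n^2}.
\]
\end{lm}

\begin{proof}
Let $g(x)=\exp(-x^2/(8\log^2n))$, which is concave for $|x|\le2\log n$. Let $\hat p_t$ be the average of the $\bar p_t$, $p\in\mathcal P$, with weights $\prod_{r\in I,\,r<t}g(\bar p_r-\bar X_{r+1})$. At step $t$ the total weight is multiplied by at most $g(\hat p_t-\bar X_{t+1})$. So on every trajectory and for every $p$,
\[
\sum_{t\in I}\left[(\hat p_t-\bar X_{t+1})^2-(\bar p_t-\bar X_{t+1})^2\right]\le8\log^2n\,\log|\mathcal P| .
\]
Replacing $\bar X_{t+1}$ by $X_{t+1}$ changes the mean of each bracket by $\OO(n^{-2})$. Replacing then $X_{t+1}$ by $\tX_{t+1}$ does not change it, because $\e_{t+1}$ is independent of $\cF_t$. We take
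\[
\hX_{n+1}=\frac1N\sum_{t\in I}\hat p_t(X_{n-t+1},\ldots,X_n)
\]
and conclude by convexity and stationarity.
\end{proof}

The projection reduces the error when $|\tX_{t+1}|\le\log n$. Therefore, for any event $\Omega$ with $\PP(\Omega^c)\le Cn^{-5}$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{clip}
\E(\bar p_t-\tX_{t+1})^2\le\E\left[(p_t-\tX_{t+1})^2\mathbf 1_\Omega\right]+Cn^{-2}.
\end{equation}

\begin{thm}\label{th1}
\begin{itemize}
\item If $s>1/2$, then $R_n^*(\cT)\le Cn^{-2s/(2s+1)}$.
\item If $s\le1/2$, then $R_n^*(\cS)=R_n^*(\cT)=M-1$ for every $n$. This is the worst-case risk of the predictor $\hX_{n+1}=0$.
\end{itemize}
\end{thm}

Except in the proof of the second assertion, we assume from now on that $s>1/2$. We let $D$ be an integer equivalent to $n^{1/(2s+1)}$, so that
\[
v_n:=n^{-2s/(2s+1)}\sim D/n\sim D^{-2s}
\]
and $D^2/n$ decays like a negative power of $n$. We fix $\eta\in(0,1/4]$ and put $N=\lfloor\eta n\rfloor$ and $K=\lfloor n/2\rfloor$.

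The proof rests on two lemmas. The first deals with the remote past $S_t=-\sum_{j>K}a_jX_{t+1-j}$. Inequality \eqref{l1} bounds its variance only by $Cn^{1-2s}$, which is much larger than $v_n$ when $s$ is close to $1/2$. However, as a function of $t$, it is close to a short sum of sinusoids, and it can therefore be learnt.

\begin{lm}\label{remote}
There is a set $\mathcal R\subset\mathbb R^I$, depending only on $(n,N,D)$, with $\log|\mathcal R|\le CD/\log^3n$ and the following property. For every process of $\cT$ there is an $\cF_{n-N}$-measurable $T\in\mathcal R$ such that
\[
\frac1N\sum_{t\in I}\E(S_t-T_t)^2\le C\frac{v_n}{\log n}.
\]
\end{lm}

\begin{proof}
For $k=K,2K,4K,\ldots$, let $A_{(k)}=\sum_{k<j\le2k}a_je^{ij\lambda}$ and $F_k=\sum_rX_re^{ir\lambda}$, where $r$ runs over the values of $t+1-j$ with $t\in I$ and $k<j\le2k$. There are at most $2k$ such values, and none exceeds $n-N$. Then
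\[
S_t=\int\nu(\lambda)e^{-it\lambda}\quad(t\in I),\qquad\nu=-e^{-i\lambda}\sum_kA_{(k)}F_k .
\]
Since $\int|\nu|\le\sum_k\|A_{(k)}\|_2\|F_k\|_2$, Minkowski's inequality gives, for every $p\ge2$,
\[
\Big(\E\Big(\int|\nu|\Big)^p\Big)^{1/p}\le C_p\sum_kk^{-s}k^{1/2}\le C_p\,n^{1/2-s}.
\]
Put $\rho^2=D^2/(n\log^5n)$ and $m=\lceil D/\log^4n\rceil$. As $\rho=n^{(1/2-s)/(2s+1)+\oo(1)}$, the event $\int|\nu|>\rho$ has probability smaller than any negative power of $n$.

Outside this event, $(S_t)_{t\in I}$ lies in the convex hull of the vectors $(\rho\cos(\lambda t+\varphi))_{t\in I}$. We use Maurey's argument \citep{Pisier}: by drawing $m$ of these vectors independently with mean $(S_t)$, we see that some average of $m$ of them has mean squared distance at most $\rho^2/m\le Cv_n/\log n$ from $(S_t)$. Rounding $\lambda$ and $\varphi$ to multiples of $2\pi/n^2$ changes each coordinate by $\OO(\rho/n)$. Let $\mathcal R$ be the set of the at most $n^{4m}$ rounded averages, and let $T$ be an element closest to $(S_t)$. The exceptional event contributes $\OO(n^{-2})$.
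\end{proof}

The second lemma allows us to correct any preliminary estimate of the filter by ridge regression on the last $N$ observations. It uses the usual identity of recursive least squares (see for example \citealp{AW}). Vectors of $\mathbb R^K$ are identified with polynomials $\sum_{j=1}^Ku_jz^j$.

\begin{lm}\label{oracle}
Let $\hat u\in\mathbb R^K$ be a function of $(X_1,\ldots,X_{n-N})$ with finite moments, and let $G$ be a deterministic matrix with $K$ rows. Assume that $\tr(G'\Sigma(K)G)\le Cn^{-c}$ on $\cT$, for some $c>0$. There is a predictor, depending only on $(\eta,D,\hat u,G)$, such that for every process of $\cT$ and every $\cF_{n-N}$-measurable vector $\theta$ with finite moments,
\begin{multline*}
\E(\hX_{n+1}-\tX_{n+1})^2\le(1+\oo(1))\Big\{\max_{t\in I}\E\big(\Delta(B)X_{t+1}\big)^2\\
+\frac{\E\|\theta\|_2^2+\sigma_\e^2\log\det(\Id+NG'\Sigma(K)G)}{N}\Big\}+\oo(v_n),
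\end{multline*}
where $\Delta=\sum_{j=1}^Ka_jz^j-\hat u-G\theta$. The remainders are uniform in the process and in $\theta$.
\end{lm}

\begin{proof}
For $T\in\mathcal R$ and $t\in I$ put
\[
U_t=T_t-\hat u(B)X_{t+1},\qquad y_t=X_{t+1}-U_t,\qquad x_t=-G'(X_t,\ldots,X_{t-K+1})' .
\]
With sums over $r\in I$, let $V_t=\Id+\sum_{r<t}x_rx_r'$, $\ell_t=x_t'V_t^{-1}x_t$ and $\hat\theta_t=V_t^{-1}\sum_{r<t}x_ry_r$. Each $T$ defines a rule $p_t=U_t+\hat\theta_t'x_t$. We apply Lemma \ref{agg} to these rules, at a cost $\OO(v_n/\log n)$, and we take for $T$ the random element of Lemma \ref{remote}.

At step $t$, the minimum over $\vartheta$ of $\|\vartheta\|_2^2+\sum_{r<t}(y_r-\vartheta'x_r)^2$ increases by
\[
\min_\vartheta\left\{(\vartheta-\hat\theta_t)'V_t(\vartheta-\hat\theta_t)+(y_t-\vartheta'x_t)^2\right\}=\frac{(X_{t+1}-p_t)^2}{1+\ell_t}.
\]
The sum of these increments is thus at most $\|\theta\|_2^2+\sum_t(y_t-\theta'x_t)^2$. Moreover
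\[
y_t-\theta'x_t=\e_{t+1}-\Delta(B)X_{t+1}+S_t-T_t .
\]
Taking expectations and using the independence of $\e_{t+1}$ and $\cF_t$, we get
\[
\sum_{t\in I}\E\frac{(p_t-\tX_{t+1})^2}{1+\ell_t}\le\sum_{t\in I}\E\big(\Delta(B)X_{t+1}+T_t-S_t\big)^2+\E\|\theta\|_2^2+\sigma_\e^2\,\E\sum_{t\in I}\frac{\ell_t}{1+\ell_t}.
\]
The last sum is at most $\sum_t\log(1+\ell_t)=\log\det V_{n+1}$. By concavity its mean is at most $\log\det(\Id+NG'\Sigma(K)G)$.

Since $\ell_t\le\|x_t\|_2^2$ and $x_t$ is Gaussian, the trace condition gives $\PP(\ell_t>1/\log n)\le Cn^{-5}$. We conclude with \eqref{clip}, Lemma \ref{remote} and the inequality $(a+b)^2\le(1+\delta)a^2+(1+\delta^{-1})b^2$ for $\delta=(\log n)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Choose rationals $\alpha,\alpha'$ with $1<\alpha'<2s<\alpha<2s+1$. Let $\gamma(x)=x^{-\alpha}$ for $x\le1$ and $\gamma(x)=x^{-\alpha'}$ for $x\ge1$. For $\kappa\in(0,1]$, let $G_\kappa$ be the diagonal matrix of size $K$ whose $j$th entry is $0$ if $\kappa D<j<D/\kappa$, and $(\gamma(j/D)/n)^{1/2}$ otherwise. The trace of $G_\kappa'\Sigma(K)G_\kappa$ is $\OO(D^\alpha/n)$, so the condition of Lemma \ref{oracle} holds.

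Suppose that $u\in\mathbb R^K$ satisfies $|u_j|\le|a_j|$, and $u_j=0$ for $\kappa D<j<D/\kappa$. Then $u=G_\kappa\theta$, where by H.2 on dyadic blocks
\[
\|\theta\|_2^2=n\sum_j\frac{u_j^2}{\gamma(j/D)}\le CD\big(\kappa^{\alpha-2s}+\kappa^{2s-\alpha'}\big).
\]
By Hadamard's inequality, $\log\det(\Id+NG_\kappa'\Sigma(K)G_\kappa)$ is at most $D$ times the integral of $\log(1+M^2\gamma)$ over $(0,\kappa)\cup(1/(2\kappa),\infty)$. This function is integrable on $(0,\infty)$. Hence
\begin{equation}\label{cost}
\|\theta\|_2^2+\sigma_\e^2\log\det(\Id+NG_\kappa'\Sigma(K)G_\kappa)\le c(\kappa)D,\qquad\lim_{\kappa\to0}c(\kappa)=0 .
\end{equation}
The first assertion follows from Lemma \ref{oracle} with $\hat u=0$, $G=G_1$ and $\Delta=0$.

Now let $s\le1/2$. The zero predictor has risk $\int|A|^{-2}-1\le M-1$. For the converse, put $\delta=Q/(n+1)$ and
\[
F(z)=1+\delta\log(1-rz),\qquad0\le r<r_*=1-e^{-1/\delta}.
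\]
Then $\mathrm{Re}\,F>0$ on the closed disc, and $\|F\|_{(1/2)}^2=-\delta^2\log(1-r^2)\le\delta$. For $r=r_*$ the function $F$ is smooth and vanishes at $1$. By Fatou's lemma $\int|F|^{-2}\to\infty$ as $r\to r_*$, so this integral equals $M$ for some $r$. The process with filter $F(z^{n+1})$ and $\sigma_\e=1$ belongs to $\cS$. Its autocovariances vanish at lags $1,\ldots,n$. Thus $X_{n+1}$ is independent of the sample, and $\E(X_{n+1}-\hX_{n+1})^2\ge M$ for every predictor.
\end{proof}

\section{The minimax mean-squared prediction error}\label{minimax}

For a filter $A$ and $\tau>0$, let $\Psi_A(\tau)=\int|A|\,(\tau-|A|)_+$. The constants attached to the two classes are
\begin{align*}
\Gamma_\cT(A)&=\frac{2s+1}{s}\,(2sQ)^{\frac1{2s+1}}\int_0^\infty\Psi_A(\tau)^{\frac{2s}{2s+1}}\,\frac{\dd\tau}{\tau^3},\\
\Gamma_\cS(A)&=\Big((2s+1)\big(Q-\|A\|_{(s)}^2\big)\Big)^{\frac1{2s+1}}\left(\frac s{s+1}\int|A|^{-1/s}\right)^{\frac{2s}{2s+1}}.
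\end{align*}
They are bounded on their classes, because $s>1/2$, $\Psi_A(\tau)\le\min(M\tau^4,\tau\sqrt{1+Q})$ and $\int|A|^{-1/s}\le M^{1/(2s)}$.

\begin{thm}\label{th2}
There is a sequence of predictors $\hX^*_{n+1}$, depending on no parameter, such that for all $s>1/2$, $Q>0$, $M>1$, and for $\cC=\cT$ or $\cC=\cS$,
\begin{equation}\label{global}
\sup_\cC R_n(\hX^*)\sim R_n^*(\cC)\sim n^{-\frac{2s}{2s+1}}\,\sup_\cC\Gamma_\cC(A).
\end{equation}
Moreover, let $A_0$ be the filter of any process of $\cC$, and let $\cC_\delta$ be the part of $\cC$ on which $\|A-A_0\|_\infty\le\delta$. Then
\begin{equation}\label{local}
\lim_{\delta\to0}\limsup_{n\to\infty}\,n^{\frac{2s}{2s+1}}\sup_{\cC_\delta}R_n(\hX^*)
=\lim_{\delta\to0}\liminf_{n\to\infty}\,n^{\frac{2s}{2s+1}}R_n^*(\cC_\delta)=\Gamma_\cC(A_0).
\end{equation}
If $\cC=\cS$ and $\int|A_0|^{-2}<M$, then \eqref{local} also holds with $\cC_\delta$ defined by $\|A/A_0-1\|_\infty\le\delta$.
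\end{thm}

\paragraph{Remark}
At white noise, $\Gamma_\cS$ is Pinsker's constant. The spectral density acts through the factor $\int(f/\sigma_\e^2)^{1/(2s)}$. For fractional noise with $s-1/2<d<1/2$, this factor is $\Gamma(1-d/s)/\Gamma(1-d/(2s))^2$. By the last assertion, a forecaster who is told the position and the shape of all the poles does no better on $\cS$ than $\hX^*$, which is told nothing.

\begin{proof}
The proof has four steps:
\begin{enumerate}
\item we construct $\hX^*$. At lags of order $D$ and away from the poles, the filter is estimated by shrinking sample autocovariances. The rest of the filter is left to Lemma \ref{oracle};
\item we bound the risk for an arbitrary level of shrinkage;
\item we choose this level and obtain the constants;
\item we prove the lower bound.
\end{enumerate}

\paragraph{First step}
For a function $\mu(x,\lambda)$, define
\[
\Op(\mu)u(\lambda)=\sum_j\mu(j/D,\lambda)\,u_je^{ij\lambda}.
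\]
A \emph{window} is a finite sum $\beta(x,\lambda)=\sum_l\beta_l(x)e^{il\lambda}$, where the $\beta_l$ are real, continuous, piecewise linear with rational nodes and node values, and compactly supported in $(0,\infty)$. Let $\beta_0$ be continuous, satisfy $\beta_0(x,-\lambda)=\overline{\beta_0(x,\lambda)}$, and vanish for $x$ outside a compact rational interval of $(0,\infty)$. By Fej\'er's theorem, $\beta_0$ is a uniform limit of windows which vanish outside the same interval.

For each pair of disjoint symmetric finite unions of closed arcs with rational endpoints, we fix an even $C^\infty$ function with values in $[0,1]$, equal to $0$ on the first set and to $1$ on the second. We call these functions \emph{cut-offs}. For a cut-off $\chi$, we denote by $\chi^\circ$ its Fourier sum of order $\lfloor\sqrt D\rfloor$.

Take rationals $\eta,\alpha,\alpha',\kappa$ as in Section \ref{bounds}, a rational $w>0$, two cut-offs $\chi,\zeta$, and a window $\beta$ vanishing for $x\notin[\kappa/2,2/\kappa]$. Let $Y_t=\chi^\circ(B)X_t$, let $I_0=\{t:3D/\kappa<t\le n-N-D\}$, and put
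\[
\hat q_j=\frac1{|I_0|}\sum_{t\in I_0}Y_tY_{t-j}\quad(1\le j\le2D/\kappa),\qquad\hat u=-\Op(\beta)\hat q .
\]
For large $n$, $\hat u$ is a function of $(X_1,\ldots,X_{n-N})$, and its coefficients are real and supported in $J=\mathbb Z\cap[\kappa D/3,3D/\kappa]$. Let $H$ be the matrix of the map $y\mapsto\sqrt{w/n}\,(1-\zeta^\circ)y$ from $\mathbb R^J$ to $\mathbb R^K$, the product being that of functions of $\lambda$. We have $\tr(H'\Sigma(K)H)=\OO(D/n)$. So Lemma \ref{oracle} applies with the block matrix $G=(G_\kappa,H)$, and gives a predictor which we call an \emph{expert}.

As $s$ varies, the lists $(\eta,\alpha,\alpha',\kappa,w,\chi,\zeta,\beta)$ still form a countable set, which we enumerate. Consider the $n^2$ experts given by the first $n$ lists and by $1\le D\le n$, for the sample size $n'=n-\lfloor n/\log n\rfloor$. An expert which is not well defined is set to $0$. Applied to the $n'$ latest observations, each expert defines a rule. We let $\hX^*_{n+1}$ be the predictor of Lemma \ref{agg} for these rules, with $\lfloor n/\log n\rfloor$ in place of $N$. By \eqref{clip} and stationarity, its risk exceeds that of any expert by at most $C\log^4n/n=\oo(v_n)$. Since $n'\sim n$, it suffices to bound the risk of the expert with $D\sim n^{1/(2s+1)}$ and any fixed list of our choice.

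\paragraph{Second step}
Let the process depend on $n$ and stay in $\cT$, with $A\to A_0$ uniformly along a subsequence. After a further extraction, $\sigma_\e\to\sigma_0$. For a continuous $\tau:(0,\infty)\to(0,\infty)$, put
\[
\phi(x,\lambda)=\Big(1-\frac{|A_0(e^{i\lambda})|}{\tau(x)}\Big)_+,\qquad
\mathcal E(\tau)=\sup_{\kappa>0}\ \limsup_n\ D^{2s}\sum_{j\ge\kappa D}\frac{a_j^2}{\tau(j/D)^2}.
\]
We prove that, along the subsequence,
\begin{equation}\label{upper}
\limsup_n\,v_n^{-1}R_n(\hX^*)\le\mathcal E(\tau)+\iint\phi^2 .
\end{equation}
We may assume that the right-hand side is finite. Let $\omega:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[\kappa,1/\kappa]$ and to $0$ outside $[\kappa/2,2/\kappa]$. We choose $\chi$ vanishing near the zeros of $A_0$ and equal to $1$ on the support of $\zeta$. Since these zeros form a closed null set, $\|1-\zeta\|_2$ can still be as small as we wish. Put
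\[
f_0=\sigma_0^2|A_0|^{-2},\qquad q_0=\chi^2f_0,\qquad\mu=\omega-\beta q_0/A_0,\qquad y=\Op(\omega)A-\hat u .
\]

\begin{lm}\label{first}
Uniformly in $t$,
\begin{align*}
\E\|y\|_2^2&=\|\Op(\mu)A\|_2^2+\frac{v_n}{1-\eta}\iint|\beta q_0|^2+\oo(v_n),\\
\E\big((\zeta^\circ y)(B)X_{t+1}\big)^2&=\|\zeta f_0^{1/2}\Op(\mu)A\|_2^2+\frac{v_n}{1-\eta}\iint\zeta^2f_0|\beta q_0|^2+\oo(v_n).
\end{align*}
\end{lm}
\noindent This lemma is proved in the appendix.

If $\beta$ were equal to $\beta_0=\sigma_0^{-2}\omega\phi A_0|A_0|^2$, we would have $\beta q_0=\omega\phi\chi^2A_0$, and so
\[
|\mu|\le1,\qquad|\beta q_0|\le\omega|A_0|,\qquad\tau\zeta f_0^{1/2}|\mu|\le\sigma_0,\qquad\zeta^2f_0|\beta q_0|^2\le\sigma_0^2\phi^2 .
\]
Once $\kappa,\chi,\zeta$ are fixed, a window close to $\beta_0$ satisfies these bounds up to an arbitrarily small error. Notice that
\[
\zeta f_0^{1/2}\Op(\mu)A=\Op\big(\tau\zeta f_0^{1/2}\mu\big)\sum_{\kappa D/2\le j\le2D/\kappa}\frac{a_j}{\tau(j/D)}e^{ij\lambda}.
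\]
By Lemma \ref{first} and the norm bound of Lemma \ref{symbol}, we can thus choose $\beta$ so that, for large $n$,
\begin{equation}\label{two}
\E\|y\|_2^2\le C_\kappa v_n,\qquad
\max_t\E\big((\zeta^\circ y)(B)X_{t+1}\big)^2\le\sigma_0^2v_n\Big(\mathcal E(\tau)+\frac{\iint\phi^2}{1-\eta}+\eta\Big),
\end{equation}
where $C_\kappa$ does not depend on $w$, $\chi$ or $\zeta$.

With $u_j=(1-\omega(j/D))a_j$ for $1\le j\le K$, we have
\[
\sum_{j=1}^Ka_jz^j-\hat u=u+(1-\zeta^\circ)y+\zeta^\circ y .
\]
Write $u=G_\kappa\theta_1$ as in \eqref{cost}. In Lemma \ref{oracle} we take $\theta=(\theta_1,\sqrt{n/w}\,y)$, so that $\Delta=\zeta^\circ y$. By Fischer's inequality, the log-determinant for $G$ is at most the sum of those for $G_\kappa$ and for $H$.

Only the first $k=\lfloor4D/\kappa\rfloor$ rows of $H$ are non-zero. We have $\log(1+x^2)\le x$ for $x\ge0$, and the sum of the singular values of a product is at most the product of the Hilbert-Schmidt norms. Hence
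\[
\log\det(\Id+NH'\Sigma(K)H)\le\big(N\,\tr\,\Sigma(k)\ \tr(H'H)\big)^{1/2}\le CD\,\frac{\sqrt w}{\kappa}\|1-\zeta\|_2 .
\]
Together with \eqref{cost} and \eqref{two}, this bounds the left-hand side of \eqref{upper} by
\[
\mathcal E(\tau)+\frac{\iint\phi^2}{1-\eta}+\eta+\frac C\eta\Big(c(\kappa)+\frac{C_\kappa}w+\frac{\sqrt w}\kappa\|1-\zeta\|_2\Big).
\]
We obtain \eqref{upper} by choosing, in this order, $\eta$, $\kappa$, $w$, the cut-offs and $\beta$.

\paragraph{Third step}
Write $\Psi=\Psi_{A_0}$. For every $x$ we have $\int\phi(1-\phi)=\Psi(\tau(x))/\tau(x)^2$. The right-hand side of \eqref{upper} is therefore at most $\iint\phi$ as soon as
\begin{equation}\label{energy}
\mathcal E(\tau)\le\int_0^\infty\frac{\Psi(\tau(x))}{\tau(x)^2}\,\dd x .
\end{equation}

For $\cC=\cT$, define $\tau$ by
\begin{equation}\label{levelT}
\Psi(\tau(x))=2sQ\,x^{-2s-1}.
\end{equation}
The function $\Psi$ is continuous, vanishes up to $\tau_*=\min|A_0|$ and then increases strictly to infinity. So $\tau^{-2}$ is continuous, increasing, and tends to $0$ as $x\to0$. By H.2 and Fubini's theorem,
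\[
D^{2s}\sum_{j\ge1}\frac{a_j^2}{\tau(j/D)^2}\le\int_0^\infty Qx^{-2s}\,\dd(\tau^{-2})(x)=\int_0^\infty\frac{2sQx^{-2s-1}}{\tau(x)^2}\,\dd x ,
\]
which gives \eqref{energy}. The derivative of $r\mapsto\int(1-|A_0|/r)_+$ is $\Psi'(r)/r^2$ almost everywhere. Using Fubini's theorem, and then $r^{-2}=2\int_r^\infty t^{-3}\dd t$, we find
\[
\iint\phi=\int_{\tau_*}^\infty\Big(\frac{2sQ}{\Psi(r)}\Big)^{\frac1{2s+1}}\frac{\Psi'(r)}{r^2}\,\dd r=\Gamma_\cT(A_0).
\]

For $\cC=\cS$, let $Q_0=Q-\|A_0\|_{(s)}^2$ and $\tau(x)=\tau_0x^{-s}$. Each coefficient of $A$ converges to that of $A_0$, so H.3 gives $\mathcal E(\tau)\le Q_0/\tau_0^2$. Integrating first in $x$,
\[
\iint\phi=\frac{s\,\tau_0^{1/s}}{s+1}\int|A_0|^{-1/s},\qquad
\int_0^\infty x^{2s}\Psi(\tau(x))\,\dd x=\frac{s\,\tau_0^{2+1/s}}{(s+1)(2s+1)}\int|A_0|^{-1/s}.
\]
If $Q_0>0$, we choose $\tau_0$ such that
\begin{equation}\label{levelS}
\int_0^\infty x^{2s}\Psi(\tau(x))\,\dd x=Q_0 .
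\end{equation}
Then \eqref{energy} holds and $\iint\phi=\Gamma_\cS(A_0)$. If $Q_0=0$, we let $\tau_0\to0$ in \eqref{upper}.

In all cases, $\limsup v_n^{-1}R_n(\hX^*)\le\Gamma_\cC(A_0)$ along any sequence of processes of $\cC$ whose filters tend to $A_0$. This gives the upper bound in \eqref{local} and, by compactness, the upper bound in \eqref{global}.

\paragraph{Fourth step}
It remains to show that $\liminf v_n^{-1}R_n^*(\cC_\delta)\ge\Gamma_\cC(A_0)$ for every $\delta>0$. We may assume that $\Gamma_\cC(A_0)>0$. We take $\sigma_\e=1$ and use filters $A_1(1+h)$, where $A_1$ is a fixed filter and $h=\sum_{j=1}^Lh_jz^j$ with $L\le CD$.

Let $b_j^1$ be the coefficients of $1/A_1$, and write $W_t=(Y_t,\ldots,Y_{t-L+1})'$. The \emph{auxiliary model} is
\begin{equation}\label{aux}
Y_t=\e_t-\mathbf 1_{\{1\le t\le n-L\}}\,h'W_{t-1},\quad X_t=\sum_{j\ge0}b^1_jY_{t-j},\quad\Theta=\sum_{j\ge1}b^1_jY_{n+1-j}-h'W_n .
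\end{equation}
In this model $W_n$ is standard Gaussian and independent of $(Y_t)_{t\le n-L}$. The map from $Y$ to $\e$ differs from the identity by an operator of norm at most $\|h\|_\infty$. So if $\|h\|_\infty<1$, the covariance operator of $Y$ satisfies
\begin{equation}\label{covY}
\mathrm{Cov}(Y)\le(1-\|h\|_\infty)^{-2}\,\Id .
\end{equation}

\begin{lm}\label{tv}
Assume that $\|h\|_\infty^2\le v_n\log^2n$ and that the stationary process with filter $A_1(1+h)$ belongs to $\cT$. Then the total variation distance between the law of $(X_1,\ldots,X_n,\tX_{n+1})$ for this process and the law of $(X_1,\ldots,X_n,\Theta)$ in \eqref{aux} tends to $0$, uniformly in $h$.
\end{lm}
\noindent This lemma is also proved in the appendix.

\emph{The prior.} Let $\tau$ be given by \eqref{levelT} or \eqref{levelS}, and let $p=(\tau/|A_0|-1)_+$. Then $p/(1+p)=\phi$ almost everywhere and $\int p|A_0|^2=\Psi(\tau(x))$. Take a window $\beta$ which is uniformly close to the continuous function $(1-\kappa)\,\omega\min(p,1/\kappa)^{1/2}$ and vanishes for $x\notin[\kappa/2,2/\kappa]$. As $\kappa\to0$, we can make
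\[
\Gamma_\beta:=\iint\frac{|\beta|^2}{1+|\beta|^2}
\]
arbitrarily close to $\Gamma_\cC(A_0)$, while ensuring that
\begin{equation}\label{budget}
\int|A_0\beta(x,\cdot)|^2\le(1-\kappa)\,2sQx^{-2s-1}\ \text{ if }\cC=\cT,\qquad
\iint x^{2s}|A_0\beta|^2<Q_0\ \text{ if }\cC=\cS .
\end{equation}
Let $L=\lfloor3D/\kappa\rfloor$ and $h=n^{-1/2}\Op(\beta)\xi$, where $\xi$ is standard Gaussian in $\mathbb R^L$. By Bernstein's inequality for polynomials, $\|h\|_\infty$ is at most twice the maximum of $|h|$ over $\OO(L)$ equally spaced points. Each value is Gaussian with variance $\OO(v_n)$. Hence
\begin{equation}\label{suph}
\PP\big(\|h\|_\infty^2\le v_n\log^2n\big)\to1 .
\end{equation}
Also $\E\|h\|_W=\OO(D/\sqrt n)\to0$. For a fixed real polynomial $P$, the coefficients of $Ph$ have a fixed range of dependence, and $n\E(Ph)_j^2=\int|P\beta(j/D,\cdot)|^2+\oo(1)$ uniformly in $j$. By Chebyshev's inequality, for every piecewise continuous $g$,
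\begin{equation}\label{lln}
D^{2s}\sum_jg(j/D)(Ph)_j^2\longrightarrow\iint g\,|P\beta|^2\quad\text{in probability.}
\end{equation}

Let $A_1$ be a Taylor polynomial of high degree of $A_0(rz)$, with $r<1$ close to $1$. It has no zero in the closed disc, it is arbitrarily close to $A_0$, and $\int|A_1|^{-2}<M$. The moduli of its coefficients of index $j\ge1$ are at most $r$ times those of $A_0$. For large $n$, the coefficients of $A_1$ and of $A_1h$ have disjoint supports.

For $\cS$, we apply \eqref{lln} with $P=A_1$ and $g(x)=x^{2s}$. For $\cT$, we apply it with the functions $g=\mathbf 1_{[x_0,\infty)}$, for which it is uniform in $x_0$ by monotonicity. This gives H.2 for $k>\deg A_1$, and the finitely many other constraints are strict for $A_1$. In view of \eqref{budget} and \eqref{suph}, the process with filter $A_1(1+h)$ belongs to $\cC_\delta$ with probability tending to $1$.

For the last assertion of the theorem we take instead $A_1=A_0$. Write $A_0=P+U$, with $P$ a Taylor polynomial. By Young's inequality,
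\[
\|A_0(1+h)\|_{(s)}\le\|P(1+h)\|_{(s)}+\|U\|_{(s)}+2^s\big(\|U\|_{(s)}\|h\|_W+\|U\|_W\|h\|_{(s)}\big).
\]
By \eqref{lln} and \eqref{budget}, if $\deg P$ is large, the right-hand side converges in probability to a limit smaller than $\sqrt Q$. So the same conclusion holds.

\emph{The posterior.} Let $O$ be the matrix of $\Op(\beta)$ on $\mathbb R^L$, and let $\widehat\Sigma=n^{-1}\sum_{t=1}^{n-L}W_{t-1}W_{t-1}'$. In the auxiliary model, the law of $\Theta$ given $(Y_t)_{t\le n}$ is Gaussian with variance
\[
\varsigma^2=n^{-1}W_n'O\,(\Id+O'\widehat\Sigma O)^{-1}O'W_n .
\]
Fix $h$ as in \eqref{suph}. By \eqref{covY}, $\E\widehat\Sigma\le(1+\oo(1))\Id$ and each entry of $\widehat\Sigma$ has variance $\OO(1/n)$. Since $L^2/n\to0$, we get $\widehat\Sigma\le(1+\oo_\PP(1))\Id$. The matrix $O(\Id+O'O)^{-1}O'$ has norm at most $1$, so
\[
n\varsigma^2\ge\tr\big(O'O(\Id+O'O)^{-1}\big)-\oo_\PP(D).
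\]
The matrix $O$ is banded, with entries $O_{j+l,j}=\beta_l(j/D)$. Expanding the trace gives Riemann sums, and $D^{-1}\tr(O'O)^k\to\iint|\beta|^{2k}$ for each $k\ge1$, as in \cite{KMS}. The norm of $O$ is bounded, so we may approximate $x/(1+x)$ by polynomials vanishing at $0$. It follows that $\varsigma^2/v_n\ge\Gamma_\beta-\oo_\PP(1)$.

Finally, consider the loss $\min(x^2/v_n,\Lambda)$, with $\Lambda$ fixed. For any predictor, $v_n^{-1}\sup_{\cC_\delta}R_n$ is at least the prior average of the expected loss over the $h$ retained above, whose probability tends to $1$. By Lemma \ref{tv}, this average differs by $\oo(1)$ from the average in the auxiliary model under the whole prior. By Anderson's lemma, the latter is at least $\E\min(\varsigma^2Z^2/v_n,\Lambda)$, where $Z$ is an independent standard Gaussian variable. Therefore
\[
\liminf_n v_n^{-1}R_n^*(\cC_\delta)\ge\E\min(\Gamma_\beta Z^2,\Lambda).
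\]
We let $\Lambda\to\infty$ and then $\Gamma_\beta\to\Gamma_\cC(A_0)$.
\end{proof}

The predictor $\hX^*$ is explicit, but it averages over very many rules and we make no claim about its computational cost.

\section{Processes with memory parameter $d$}\label{frac}

The hypotheses of \cite{Godet} bound each coefficient separately, and they also constrain the $b_j$, the autocovariances and the spectral density. We show that this additional information does not improve the rate. Let $d\in(0,1/2)$ and $\delta\in(0,1)$, and let $a_j^0$ and $b_j^0$ be the coefficients of $(1-z)^d$ and $(1-z)^{-d}$. Denote by $\mathcal D$ the class of Gaussian FARIMA$(p,d,0)$ processes of all orders $p$, with $\sigma_\e=1$, such that
\[
\sup_j\Big|\frac{a_j}{a_j^0}-1\Big|\le\delta,\qquad\sup_j\Big|\frac{b_j}{b_j^0}-1\Big|\le\delta,\qquad\Big\|\frac A{(1-z)^d}-1\Big\|_\infty\le\delta .
\]
Every process of $\mathcal D$ satisfies the four hypotheses of that paper.

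\begin{thm}\label{th3}
Uniformly over the processes satisfying H.1 and $|a_j|\le Mj^{-1-d}$ for $j\ge1$,
\[
R_n(\hX^*)=\OO\big(n^{-\frac{1+2d}{2+2d}}\big).
\]
Conversely, $\displaystyle\liminf_{n\to\infty}\,n^{\frac{1+2d}{2+2d}}R_n^*(\mathcal D)>0$.
\end{thm}

\begin{proof}
The upper bound is Theorem \ref{th2} with $s=d+1/2$. For the lower bound take $A_1=(1-z)^d$ and $L=2D$. Let $h_j=\pm c_0/\sqrt n$ for $D<j\le2D$, with independent uniform signs and $c_0\le1/4$, and let the other $h_j$ be zero. We have $n^{-1/2}\sim D^{-1-d}$, so $\|h\|_W\sim c_0D^{-d}\to0$. Property \eqref{suph} holds as before, by Hoeffding's inequality.

We check that all these processes belong to $\mathcal D$ when $c_0$ is small and $n$ is large. Recall that $|a_j^0|$ and $b_j^0$ are of exact orders $j^{-1-d}$ and $j^{d-1}$. The coefficient $(A_1h)_j$ vanishes for $j\le D$. Its modulus is at most $Cc_0D^{-1-d}$ for $j\le4D$, and at most $C\|h\|_Wj^{-1-d}$ for $j>4D$. This gives the condition on $a_j$.

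Next write $1/(1+h)=1+g$, with $g=\sum_{m\ge1}(-h)^m$. The polynomial $h^m$ has degree at most $2mD$ and coefficients bounded by $\|h\|_W^m/D$. Hence $\|g\|_W+\sup_ll|g_l|\to0$. Splitting the convolution at $l=j/2$, we get
\[
|b_j-b_j^0|=\Big|\sum_{l=1}^jg_lb^0_{j-l}\Big|\le C\big(\|g\|_W+\sup_ll|g_l|\big)j^{d-1},
\]
which gives the condition on $b_j$. The third condition holds because $\|h\|_W\to0$. Since $\mathcal D\subset\cT$ for suitable $Q$ and $M$, Lemma \ref{tv} applies.

We now use Assouad's method (see \citealp{Tsy}) in the auxiliary model. By \eqref{covY}, two sign patterns which differ in one place give laws of $Y$ with Kullback-Leibler divergence at most $2c_0^2(1+\oo(1))\le1/4$. By Pinsker's inequality, any estimator of a given sign is wrong with probability at least $1/4$.

Draw $h^*$ from the posterior law of $h$ given $(Y_t)_{t\le n-L}$, conditionally independently of everything else. The mean number of places where $h$ and $h^*$ differ is at least $D/4$. So this number is at least $D/8$ with probability at least $1/8$. The vector $W_n$ is standard Gaussian and independent of $(h,h^*)$, and therefore
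\[
\PP\Big(|(h-h^*)'W_n|\ge c_0\sqrt{D/(2n)}\Big)\ge\frac1{32}.
\]
The pairs $(h,Y)$ and $(h^*,Y)$ have the same law. By the triangle inequality, every predictor satisfies
\[
\PP\Big(|\hX_{n+1}-\Theta|\ge c_0\sqrt{D/(8n)}\Big)\ge\frac1{64}.
\]
By \eqref{suph} and Lemma \ref{tv}, the same bound holds up to $\oo(1)$ for the stationary processes, with $\tX_{n+1}$ in place of $\Theta$.
\end{proof}

\paragraph{Remark 1}
Under the autoregressive part of the first hypothesis of \cite{Godet} alone, Theorem \ref{th2} gives $R_n(\hX^*)=\OO(n^{-(1+2d)/(2+2d)+\delta})$ for every $\delta>0$. Theorem \ref{th3} shows that this exponent is optimal in the minimax sense. For comparison, fractional noise has partial autocorrelations $d/(k-d)$ \citep{Hosking}. Thus $L_n(k)/\sigma_\e^2\sim d^2/k+k/n$ for $1\ll k\ll n$, and the minimum of this expression is $2d/\sqrt n$. For $d=0.4$, the error given by Theorem 2 of \cite{Godet} is larger than $n^{-1/20}$, the least value of $L_n(k)$ is of order $n^{-1/2}$, and the minimax rate is $n^{-9/14}$. For the coordinatewise bounds of this section we have determined the exact order, but not the constant.

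\paragraph{Remark 2}
When $d\ge1/4$, a bound $j^{2d-1}$ on the autocovariances cannot replace the condition on the filter. Let $k>n$ be a power of $2$, and let $P$ be the Rudin-Shapiro polynomial with $k$ coefficients $\pm1$, so that $\|P\|_\infty\le\sqrt{2k}$. The spectral density $f=1+\mathrm{Re}(z^kP)/\sqrt{8k}$ lies between $1/2$ and $3/2$. Its autocovariances are bounded by $j^{-1/2}$ and vanish at lags $1,\ldots,n$. Moreover $\log\sigma_\e^2=\int\log f\le-\frac13\int(f-1)^2=-1/48$. Hence every predictor has risk at least $e^{1/48}-1$.

\section{Appendix}

\subsection{A preliminary lemma}

\begin{lm}\label{symbol}
Let $\mu(x,\lambda)=\sum_l\mu_l(x)\psi_l(\lambda)$ be a finite sum, where the $\mu_l$ are continuous with compact support and the $\psi_l$ are continuous and periodic. Then, in the operator norm of $L^2$ and as $D\to\infty$,
\begin{itemize}
\item the commutator of $\Op(\mu)$ with multiplication by a continuous periodic function tends to $0$;
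\item $\limsup\|\Op(\mu)\|\le\sup|\mu|$.
\end{itemize}
\end{lm}

\begin{proof}
We have $\Op(\mu)=\sum_l\psi_l\Op(\mu_l)$ and $\|\Op(\mu_l)\|\le\sup|\mu_l|$. The commutator of $\Op(\mu_l)$ with $e^{ik\lambda}$ has norm at most $\sup_x|\mu_l(x+k/D)-\mu_l(x)|$. The first assertion follows by uniform approximation with trigonometric polynomials.

For the second, let $\delta>0$. Take finitely many continuous functions $\zeta_m$ with $\sum\zeta_m^2=1$, such that each $\psi_l$ stays within $\delta$ of $\psi_l(\lambda_m)$ on the support of $\zeta_m$, for some point $\lambda_m$. Then
\[
\|\Op(\mu)u\|_2\le\Big(\sum_m\|\zeta_m\Op(\mu(\cdot,\lambda_m))u\|_2^2\Big)^{1/2}+\delta\sum_l\sup|\mu_l|\,\|u\|_2 .
\]
We commute $\zeta_m$ with the Fourier multiplier $\Op(\mu(\cdot,\lambda_m))$, whose norm is at most $\sup|\mu|$. The first term is then at most $(\sup|\mu|+\oo(1))\|u\|_2$.
\end{proof}

\subsection{Proof of Lemma \ref{first}}

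The norms $\|\chi-\chi^\circ\|_W$ and $\|\zeta-\zeta^\circ\|_W$ are smaller than any negative power of $n$. By H\"older's inequality we may therefore replace $\chi^\circ,\zeta^\circ$ by $\chi,\zeta$. The spectral density of $Y$ is then $q=\chi^2f$, and $\E\hat q_j=q_j$.

Let $\chi_1$ be smooth with values in $[0,1]$, equal to $1$ on the support of $\chi$ and to $0$ near the zeros of $A_0$. Then $q=\sigma_\e^2\chi^2/(|A|^2+1-\chi_1)$. By \eqref{l1}, the denominator converges for $\|\cdot\|_W$ to a function without zeros. Wiener's lemma gives
\begin{equation}\label{wiener}
\|q-q_0\|_W\to0 .
\end{equation}
With $\xi_j=\hat q_j-q_j$, we write $y=y_0+y_1$, where
\[
y_0=\Op(\omega)A+\Op(\beta)q,\qquad y_1=\Op(\beta)\xi .
\]

\subparagraph*{Study of the bias}
Since $s>1/2$, there is $\delta>0$ such that $k=\lfloor D^{1-\delta}\rfloor$ satisfies $k^{1/2-2s}=\oo(D^{-s})$. Write $A=P+u$, where $P$ is the Taylor polynomial of degree $k$. For large $n$, $|P|$ is bounded below on the support of $\chi$. With $q_P=\sigma_\e^2\chi^2/|P|^2$ and $\psi=q_P/P$, we have
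\[
q=q_P-\psi u-\overline{\psi u}+\OO(|u|^2).
\]
By H.2 and \eqref{l1}, the $L^2$ norm of the remainder is at most $C\|u\|_\infty\|u\|_2=\oo(D^{-s})$.

By Bernstein's inequality, the derivatives of order $m$ of $q_P$ and $\psi$ are $\OO(k^m)$ for every $m$. The sum of the moduli of their Fourier coefficients of index $|l|\ge\kappa D/6$ is therefore smaller than any negative power of $D$.

Put $\widetilde A=\sum_{j\ge\kappa D/3}a_jz^j$. The coefficients of index $j\ge\kappa D/2$ of $q_P$, of $\overline{\psi u}$ and of $\psi(u-\widetilde A)$ involve only those small Fourier coefficients. The operator $\Op(\beta)$ is uniformly bounded and uses no other index. Hence, in $L^2$,
\[
\Op(\beta)q=-\Op(\beta)(\psi\widetilde A)+\oo(D^{-s}).
\]
Now $\|\widetilde A\|_2=\OO(D^{-s})$, $\psi\to q_0/A_0$ uniformly, and $\Op(\beta)\widetilde A=\Op(\beta)A$. Lemma \ref{symbol} yields
\begin{equation}\label{bias}
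\|y_0-\Op(\mu)A\|_2=\oo(D^{-s}),\qquad\|y_0\|_2=\OO(D^{-s}).
\end{equation}

\subparagraph*{Study of the variance}
Let $n_0=|I_0|\sim(1-\eta)n$. Since $Y$ is Gaussian,
\[
n_0\,\E\xi_j\xi_k=\sum_l\Big(1-\frac{|l|}{n_0}\Big)_+\big(q_lq_{l+k-j}+q_{l+k}q_{l-j}\big).
\]
The first products give a sequence indexed by $k-j$. By \eqref{wiener}, it converges in $\ell^1$ to the sequence of Fourier coefficients of $q_0^2$. The second products are bounded by the convolution square of $(|q_l|)$ at $j+k$, whose sum over $j,k\in J$ is $\oo(D)$. For each fixed $l$, the bounded Riemann sum $D^{-1}\sum_j\beta(j/D,\lambda)\overline{\beta((j+l)/D,\lambda)}$ converges uniformly in $\lambda$. Consequently, uniformly in $\lambda$,
\begin{equation}\label{var}
\frac{n_0}D\,\E|y_1(\lambda)|^2\longrightarrow q_0(\lambda)^2\int_0^\infty|\beta(x,\lambda)|^2\,\dd x .
\end{equation}
The first formula of the lemma follows from \eqref{bias} and \eqref{var}.

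\subparagraph*{Study of the dependence on the realisation}
We have $(\zeta y)(B)X_{t+1}=V_0+\sum_j\xi_jV_j$, a sum over $\OO(D)$ indices $j$, where
\[
V_0=(\zeta y_0)(B)X_{t+1},\qquad V_j=\big(\zeta\,\beta(j/D,\cdot)\big)(B)X_{t+1-j}.
\]
The function $\zeta^2f$ converges uniformly to the bounded function $\zeta^2f_0$. So $V_0$ has variance $\OO(v_n)$ and the $V_j$ have bounded variances.

Express all these variables in terms of a standard Gaussian vector $Z$, as $V_j=w_j'Z$ and $\xi_j=Z'M_jZ-\tr\,M_j$. The $M_j$ are symmetric and $\|M_j\|\le\|q\|_\infty/n_0$. Wick's formula gives
\begin{align*}
\E\,\xi_jV_jV_0&=2w_j'M_jw_0=\OO(v_n^{1/2}/n),\\
\E\,\xi_j\xi_kV_jV_k-\E\,\xi_j\xi_k\ \E\,V_jV_k&=4w_j'(M_jM_k+M_kM_j)w_k=\OO(n^{-2}).
\end{align*}
After summation, these terms contribute $\OO(v_n^{3/2})$ and $\OO(v_n^2)$. Thus, uniformly in $t$,
\[
\E\big((\zeta y)(B)X_{t+1}\big)^2=\int\zeta^2f\,\big(|y_0|^2+\E|y_1|^2\big)+\oo(v_n),
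\]
and the second formula follows from \eqref{bias} and \eqref{var}. \qed

\subsection{Proof of Lemma \ref{tv}}

For the stationary process, $Y=A_1(B)X$ has spectral density $|1+h|^{-2}$ and satisfies $Y_t=\e_t-h'W_{t-1}$ for all $t$. The last two formulas of \eqref{aux} then give $X_t$ and $\Theta=\tX_{n+1}$. We introduce an intermediate model, in which $Y_t=\e_t$ for $t\le0$ and the recursion holds for $1\le t\le n$. By Pinsker's inequality it is enough to bound two Kullback-Leibler divergences.

\subparagraph*{Study of the last observations}
The auxiliary and intermediate models differ only in their last $L$ transitions. By \eqref{covY}, the divergence of the former from the latter is
\[
\frac12\sum_{t=n-L+1}^n\E(h'W_{t-1})^2\le CD\|h\|_\infty^2\le CDv_n\log^2n\longrightarrow0 .
\]

\subparagraph*{Study of the unobserved past}
In the stationary and intermediate models, $\Xi=(X_1,\ldots,X_n,\Theta)$ is the same linear function of $(\e_1,\ldots,\e_n)$ and of the independent sequence $(Y_t)_{t\le0}$. Let $\Omega$ and $\Omega_1$ be the respective covariance matrices of $\Xi$, and let $\Omega_-$ be the part of $\Omega$ due to $(Y_t)_{t\le0}$. Since $\big||1+h|^2-1\big|\le3\|h\|_\infty$,
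\[
-3\|h\|_\infty\Omega_-\le\Omega_1-\Omega\le3\|h\|_\infty\Omega_- .
\]
In particular $\Omega$ and $\Omega_1$ have the same range for large $n$, and we restrict all matrices to it. Put $\Pi=\Omega^{-1/2}\Omega_-\Omega^{-1/2}$, so that $0\le\Pi\le\Id$. In an orthonormal eigenbasis of $\Omega^{-1/2}(\Omega_1-\Omega)\Omega^{-1/2}$, the eigenvalues $e_m$ satisfy $|e_m|\le3\|h\|_\infty\Pi_{mm}$. The divergence is therefore
\[
\frac12\sum_m\big(e_m-\log(1+e_m)\big)\le\sum_me_m^2\le9\|h\|_\infty^2\,\tr\,\Pi .
\]

The trace of $\Pi$ is the sum, over any orthonormal basis of the span of $\Xi$, of the variances of the conditional means given $(Y_t)_{t\le0}$. Hence $\tr\,\Pi\le1+\tr\,\Pi_n$, where $\Pi_n$ is the corresponding matrix for $(X_1,\ldots,X_n)$. The conditional covariance matrix of this vector has determinant $1$, so
\[
\tr\,\Pi_n\le-\log\det(\Id-\Pi_n)=\log\det\Sigma(n)=\sum_{k=0}^{n-1}\log\mathrm{Var}(X_{k+1}\mid X_1,\ldots,X_k).
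\]
The process belongs to $\cT$. By Theorem \ref{th1}, the term of index $k\ge1$ is at most $R_k^*(\cT)\le Ck^{-2s/(2s+1)}$, so the sum is $\OO(D)$. The divergence is again at most $CDv_n\log^2n$, which tends to $0$. \qed

\begin{thebibliography}{99}

\bibitem[Azoury and Warmuth(2001)]{AW} Azoury, K.~S. and Warmuth, M.~K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43:211--246.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CBL} Cesa-Bianchi, N. and Lugosi, G. (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.

\bibitem[Chan et~al.(2013)]{CHI} Chan, N.~H., Huang, S.-F. and Ing, C.-K. (2013). Moment bounds and mean squared prediction errors of long-memory time series. \emph{Ann. Statist.}, 41:1268--1298.

\bibitem[Efromovich and Pinsker(1981)]{EP} Efromovich, S.~Yu. and Pinsker, M.~S. (1981). Estimation of square-integrable spectral density based on a sequence of observations. \emph{Problems Inform. Transmission}, 17.

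\bibitem[Godet(2007)]{Godet} Godet, F. (2007). Prediction of long memory processes on same-realisation. arXiv:0712.1922.

\bibitem[Goldenshluger and Zeevi(2001)]{GZ} Goldenshluger, A. and Zeevi, A. (2001). Nonasymptotic bounds for autoregressive time series modeling. \emph{Ann. Statist.}, 29:417--444.

\bibitem[Golubev(1993)]{Golubev} Golubev, G.~K. (1993). Nonparametric estimation of smooth spectral densities of Gaussian stationary sequences. \emph{Theory Probab. Appl.}, 38.

\bibitem[Han et~al.(2024)]{HJW} Han, Y., Jiang, T. and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.

\bibitem[Hosking(1981)]{Hosking} Hosking, J.~R.~M. (1981). Fractional differencing. \emph{Biometrika}, 68:165--176.

\bibitem[Ing and Wei(2003)]{IW03} Ing, C.-K. and Wei, C.-Z. (2003). On same-realization prediction in an infinite-order autoregressive process. \emph{J. Multivariate Anal.}, 85:130--155.

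\bibitem[Ing and Wei(2005)]{IW05} Ing, C.-K. and Wei, C.-Z. (2005). Order selection for same-realization predictions in autoregressive processes. \emph{Ann. Statist.}, 33:2423--2474.

\bibitem[Kac et~al.(1953)]{KMS} Kac, M., Murdock, W.~L. and Szeg\H{o}, G. (1953). On the eigen-values of certain Hermitian forms. \emph{J. Rational Mech. Anal.}, 2:767--800.

\bibitem[Pinsker(1980)]{Pinsker} Pinsker, M.~S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems Inform. Transmission}, 16:120--133.

\bibitem[Pisier(1981)]{Pisier} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.

\bibitem[Rashidinejad et~al.(2020)]{RJR} Rashidinejad, P., Jiao, J. and Russell, S. (2020). SLIP: Learning to predict in unknown dynamical systems with long-term memory. arXiv:2010.05899.

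\bibitem[Rousseau et~al.(2012)]{RCL} Rousseau, J., Chopin, N. and Liseo, B. (2012). Bayesian nonparametric estimation of the spectral density of a long or intermediate memory Gaussian process. \emph{Ann. Statist.}, 40:964--995.

\bibitem[Song(2026)]{Song} Song, Y. (2026). The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816.

\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\end{thebibliography}

\end{document}
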